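\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

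\begin{document}

\title{\bf Non-Elementary Turnpike Times in Periodic Stochastic
Linear-Quadratic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun, Yuan, and Zhang proved an exponential turnpike estimate for periodic
mean-field stochastic linear-quadratic (LQ) problems under stabilizability and
exact detectability. This paper shows that the constants in that estimate admit
no elementary bound in terms of the size of the data. For each $k\ge1$, we
construct a problem of dimension $6\cdot2^k-4$ that satisfies their assumptions,
has identity weights, and alternates between two constant systems with entries
in $\{0,\pm\frac14,\pm\frac12,\pm1\}$. From a suitable unit initial state, the
time needed to approach the turnpike is at least a tower of $k$ exponentials.
For constant coefficients with such entries, under the same assumptions and with
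mean-field terms allowed, we prove that the worst case in dimension $n$ lies
between $2^{2^{\Omega(n)}}$ and $2^{2^{O(n^2)}}$.

\medskip
\noindent{\bf Key words.}
Turnpike time, lower bound, periodic coefficients, multiplicative noise,
mean-field, Riccati equation, exact detectability.

\medskip
\noindent{\bf AMS 2020 Mathematics Subject Classification.}
49N10, 49N20, 93E15, 93E20.

\section{Introduction}\label{Sec:Intro}

Let $W$ be a one-dimensional Brownian motion on a filtered probability space
$(\Omega,\mathscr F,\{\mathscr F_t\},\mathbb P)$ with the usual conditions.
We study the state equation
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\{AX+\bar A\E X+Bu+\bar B\E u+b\}\,dt
   +\{CX+\bar C\E X+Du+\bar D\E u+\sigma\}\,dW,\\
X(0)&=x\in\R^n,
\end{aligned}\right.
\end{equation}
with the cost
\begin{equation}\label{cost}
\begin{aligned}
J_T(x;u)=\E\int_0^T\Big[&\ip{QX}{X}+2\ip{SX}{u}+\ip{Ru}{u}+2\ip qX+2\ip ru\\
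&+\ip{\bar Q\E X}{\E X}+2\ip{\bar S\E X}{\E u}+\ip{\bar R\E u}{\E u}\Big]dt.
\end{aligned}
\end{equation}
The coefficients are deterministic functions of time with period $\tau$, and
$Q,\bar Q,R,\bar R$ are symmetric. A {\it control} is a progressively
measurable $\R^m$-valued process that is square integrable on bounded intervals.

\medskip
{\bf Problem (MFLQ)$_T$.} Given $x$, minimize $J_T(x;u)$ over all controls $u$.
\medskip

Write $(\bar X_T,\bar u_T)$ for the optimal pair. Sun--Yuan--Zhang \cite{SYZ}
proved, under the assumptions (A1)--(A3) recalled in Section \ref{Sec:Pre},
that there are a pair $(X^*,u^*)$ with periodic law and constants $K,\lambda>0$,
independent of $T$, such that
\begin{equation}\label{TP}
\E\Big[|\bar X_T(t)-X^*(t)|^2+|\bar u_T(t)-u^*(t)|^2\Big]
\le K\Big[e^{-\lambda t}+e^{-\lambda(T-t)}\Big],\qquad 0\le t\le T.
\end{equation}
Their theorem followed the work of Sun--Wang--Yong \cite{SWY} and Sun--Yong
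\cite{SY1} on constant coefficients, and that of Sun--Yong \cite{SY2} on
periodic problems without mean-field terms. Later papers treat periodic ergodic
control \cite{WZ}, regime switching \cite{MRW}, common noise \cite{BJ}, and
exploratory problems with indefinite costs \cite{HLWX}. For deterministic
periodic problems, see \cite{TZZ,YZZ}.

Estimate \eqref{TP} says something only when $T$ is large compared with
$1/\lambda$. To our knowledge, these papers do not address how large this is
in terms of the data. Call the infimum of all $\theta\ge1$ such that \eqref{TP}
holds with $K=1/\lambda=\theta$, for all $T$ and all $|x|\le1$, the
{\it turnpike time} $\cT$ of the problem. The equation $\dot X=-\varepsilon X$
shows that any bound on $\cT$ must take the precision of the data into account.
For integers $n,M\ge2$, we therefore consider the problems satisfying (A1)--(A3)
in which the state and the control have dimension at most $n$, and every entry
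of every coefficient belongs to $\frac1{2M}\mathbb Z\cap[-1,1]$.
Let $\cT_1(n,M)$ be the largest turnpike time among those with constant
coefficients. Let $\cT_2(n,M)$ be the largest among those whose coefficients
have period $2$ and are constant on $[0,1)$ and on $[1,2)$. Both maxima are over
finite sets. With $\exp_k$ denoting the $k$-fold iterated exponential, our
results are the following.

\medskip
$\bullet$ Two constant pieces suffice to make the turnpike time non-elementary
(Theorem \ref{thm:main}):
$$\cT_2(6\cdot2^k-4,\,M)\ \ge\ \exp_k(M),\qquad k\ge1.$$
Each doubling of the dimension adds one exponential to the lower bound. In
dimension $92$, with $M=2$, there is a unit initial state from which the
mean-square distance to the turnpike stays above $1/e$ up to time
$\min\{T,10^{10^{700}}\}$. The examples have $Q=R=I$ and no mean-field terms,
so they also limit the theorem of \cite{SY2}.

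\medskip
$\bullet$ With one piece, the worst case is doubly exponential in a power of
$n$ and polynomial in $M$ (Theorem \ref{thm:const}): for an absolute constant $c$,
$$M^{2^{\lfloor n/2\rfloor-1}}\ \le\ \cT_1(n,M)\ \le\ M^{2^{cn^2}}.$$
The upper bound allows all the terms in \eqref{state}--\eqref{cost}, and it uses
exact detectability in place of positive definite state weights.

\medskip
$\bullet$ The tower persists for smooth coefficients, and also for $D=0$ at the
price of doubling the dimension (Corollary \ref{cor:variants}). For fixed $k$,
our examples depend affinely on $1/M$. A stabilizable family of this kind with
$C=D=0$, identity weights, and no other terms has turnpike time at most
polynomial in $M$ (Proposition \ref{prop:det}).

\medskip
The closest lower bounds we know come from other questions. Tsiamis et al.\
\cite{TZMMP} use underactuated systems whose Riccati solutions grow
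exponentially with the dimension. Doubly exponential growth through repeated
squaring occurs in Khachiyan's example in semidefinite programming (see
\cite{PT}), and growth of the same order occurs in concurrent games \cite{HKM}.
Our constant-coefficient example adapts Khachiyan's idea. Bounding the best
decay rate by a quadratic form is also a known device; see Jia--Ni--Wang
\cite{JNW} for discrete time. The new ingredient is a periodic mechanism that
exponentiates and can be iterated. It uses the symmetry $p\mapsto1/p$ of scalar
Riccati equations, which resembles Keller's reciprocity for composite media
\cite{Keller}.

Section \ref{Sec:Pre} recalls the setting of \cite{SYZ}.
Section \ref{Sec:Net} gives a way to build stabilizable systems that decay
slowly under every control. Section \ref{Sec:Quant} proves a quantitative form
of \eqref{TP}, and Section \ref{Sec:Const} treats constant coefficients.
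Section \ref{Sec:Main} proves the main result and can be read directly after
Section \ref{Sec:Net}.

\section{Preliminaries}\label{Sec:Pre}

We write $|\cdot|$ for the Euclidean and Frobenius norms. For a random vector
$\xi$, put $\xi^\circ=\xi-\E\xi$ and $\|\xi\|^2=\E|\xi|^2$. Set
$\wh A=A+\bar A$, and define $\wh B,\wh C,\wh D,\wh Q,\wh S,\wh R$ likewise.

The system $dX=(AX+Bu)dt+(CX+Du)dW$ is denoted by $[A,C;B,D]$. It is
{\it stabilizable} if some bounded $\tau$-periodic feedback $u=\Theta X$ makes
$\|X(t)\|$ decay exponentially from every initial state. We call $[A,C\,|\,E]$
{\it exactly detectable} if $\|X(t)\|\to0$ for every solution of
$dX=AXdt+CXdW$, $X(0)=x\in\R^n$, such that $EX=0$ a.s.\ for almost all $t$.
The assumptions of \cite{SYZ} are as follows.

\begin{enumerate}
\item[\bf(A1)] All coefficients are bounded, measurable, and $\tau$-periodic.
\item[\bf(A2)] $R$ and $\wh R$ are uniformly positive definite,
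$Q_0:=Q-S^\top R^{-1}S\ge0$, and $\wh Q_0:=\wh Q-\wh S^\top\wh R^{-1}\wh S\ge0$.
\item[\bf(A3)] $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$ are stabilizable. The systems
$[A-BR^{-1}S,\,C-DR^{-1}S\,|\,Q_0^{1/2}]$ and
$[\wh A-\wh B\wh R^{-1}\wh S,\,0\,|\,\wh Q_0^{1/2}]$ are exactly detectable.
\end{enumerate}

Consider the equations
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q-\Theta^\top(R+D^\top PD)\Theta=0,\\
&\dot\Pi+\Pi\wh A+\wh A^\top\Pi+\wh C^\top P\wh C+\wh Q
 -\wh\Theta^\top(\wh R+\wh D^\top P\wh D)\wh\Theta=0,\\
&(R+D^\top PD)\Theta+B^\top P+D^\top PC+S=0,\\
&(\wh R+\wh D^\top P\wh D)\wh\Theta+\wh B^\top\Pi+\wh D^\top P\wh C+\wh S=0,
\end{aligned}\right.
\end{equation}
and, with $\cA=A+B\Theta$, $\cC=C+D\Theta$, $\wh\cA=\wh A+\wh B\wh\Theta$,
$\wh\cC=\wh C+\wh D\wh\Theta$,
\begin{equation}\label{eta}
\left\{\begin{aligned}
&\dot\eta+\wh\cA^\top\eta+\wh\cC^\top P\sigma+\wh\Theta^\top r+\Pi b+q=0,\\
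&(\wh R+\wh D^\top P\wh D)\phi+\wh B^\top\eta+\wh D^\top P\sigma+r=0.
\end{aligned}\right.
\end{equation}
The next lemma collects Lemma 2.1, Propositions 4.2--4.4 (with the proof of the
last), Section 5, and Theorem 6.1 of \cite{SYZ}. We take $\mathscr F_0$ rich
enough to carry $X^*(0)$.

\begin{lemma}\label{lem:SYZ}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}[\rm(i)]
\item On $[0,T]$, equations \eqref{Ric}--\eqref{eta} have a unique solution with
$P,\Pi\ge0$ and with $P,\Pi,\eta$ vanishing at $T$. Marking it by a subscript $T$,
we have $\bar u_T=\Theta_T\bar X_T^\circ+\wh\Theta_T\E\bar X_T+\phi_T$.
\item System \eqref{Ric} has a unique $\tau$-periodic solution with $P,\Pi\ge0$,
and \eqref{eta} then has a unique $\tau$-periodic solution. These are written
without a subscript. As $T\to\infty$, $P_T(t)$ and $\Pi_T(t)$ increase to
$P(t)$ and $\Pi(t)$.
\item Under the feedback $u^*=\Theta(X^*)^\circ+\wh\Theta\E X^*+\phi$, the
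differential equation in \eqref{state} has a square integrable solution $X^*$
with $\tau$-periodic law. It is unique in law, and \eqref{TP} holds.
\end{enumerate}
\end{lemma}

Since the optimal pair is affine in $x$, part (iii) implies $\cT<\infty$.

A {\it homogeneous pair} on $[s,t]$ consists of a control $w$ and a corresponding
solution $Y$ of the equation in \eqref{state} with $b=\sigma=0$, starting from
any square integrable $\mathscr F_s$-measurable $Y(s)$. Put
$w_1=w^\circ+R^{-1}SY^\circ$ and $w_2=\E w+\wh R^{-1}\wh S\E Y$.
The quadratic part of the running cost is
\begin{equation}\label{ell}
\ell(Y,w)=\E\ip{Q_0Y^\circ}{Y^\circ}+\E\ip{Rw_1}{w_1}
+\ip{\wh Q_0\E Y}{\E Y}+\ip{\wh Rw_2}{w_2}.
\end{equation}
Let $\cQ[P,\Pi](\xi)=\E\ip{P\xi^\circ}{\xi^\circ}+\ip{\Pi\E\xi}{\E\xi}$.
It\^o's formula and completion of squares give
\begin{equation}\label{square}
\frac d{dt}\cQ[P,\Pi](Y)+\ell(Y,w)\ge0,
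\quad\text{with equality if } w=\Theta Y^\circ+\wh\Theta\E Y.
\end{equation}
The same holds with the subscript $T$.

\section{Stabilizable systems with slow decay}\label{Sec:Net}

The {\it standard problem} of a system $[A,C;B,D]$ is Problem (MFLQ)$_T$ with
these four coefficients, with $Q=I$ and $R=I$, and with all other coefficients
equal to zero.

\begin{definition}
Let $\delta>0$. The system $[A,C;B,D]$ is {\it $\delta$-slow} if it is
stabilizable and there is a unit initial state $x$ such that
$\|X(t)\|^2\ge e^{-\delta t}$ for every control and every $t\ge0$.
\end{definition}

\begin{lemma}\label{lem:slow}
The standard problem of a $\delta$-slow system satisfies {\rm(A1)--(A3)}.
For the initial state $x$ above,
\begin{equation}\label{far}
\|\bar X_T(t)-X^*(t)\|^2\ge e^{-\delta t}\quad(0\le t\le T),\qquad
\ip{[P(0)-P_T(0)]x}{x}\ge\delta^{-1}e^{-\delta T}.
\end{equation}
Whatever the value of $K$, \eqref{TP} forces $\lambda\le\delta$.
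In particular, $\cT\ge1/\delta$.
\end{lemma}

\begin{proof}
A stabilizing feedback also stabilizes $[A,0;B,0]$, because $|\E X|\le\|X\|$.
Exact detectability holds because $Q_0=\wh Q_0=I$. Since $b,\sigma,q,r$ vanish,
$X^*=0$, which gives the first inequality. Letting $T\to\infty$ in \eqref{TP}
yields $e^{-\delta t}\le Ke^{-\lambda t}$ for all $t$, so $\lambda\le\delta$.
Finally, $\Pi_T=P_T$, and the optimal cost is $\ip{P_T(0)x}{x}$. Splitting the
cost of $\bar u_{T'}$ at time $T<T'$ gives
$\ip{P_{T'}(0)x}{x}\ge\ip{P_T(0)x}{x}+\int_T^{T'}e^{-\delta t}dt$.
Now let $T'\to\infty$.
\end{proof}

To construct slow systems, divide time into the two {\it phases}
$$I_1=\bigcup_{l\ge0}[2l,2l+1),\qquad I_2=\bigcup_{l\ge0}[2l+1,2l+2).$$

\begin{definition}
A {\it network} is a finite set of {\it cells} $i$, with sizes $n_i\ge1$,
together with the following data for each phase: a real number $a_i$ for each
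cell, and a set of {\it arrows} $\alpha:i\to j$ between distinct cells, each with
a sign $s_\alpha\in\{1,-1\}$. In each phase, at most $n_j$ arrows may end at $j$.
\end{definition}

A network defines a system with $n=m=\sum_in_i$. Cell $i$ carries a state
$X_i=(X_i^1,\dots,X_i^{n_i})^\top$ and a control $u_i\in\R^{n_i}$. In each phase,
assign distinct standard basis vectors $e_\alpha\in\R^{n_j}$ to the arrows ending
at $j$. For $\alpha:i\to j$, put
$$u_\alpha=\ip{u_j}{e_\alpha},\qquad
\zeta_\alpha=\begin{cases}X_i^1,&s_\alpha=1,\\ u_\alpha,&s_\alpha=-1.\end{cases}$$
Let $J_i$ be the $n_i\times n_i$ matrix with $1$ on the superdiagonal, $-1$ on
the subdiagonal, and $0$ elsewhere. The system is
\begin{equation}\label{net}
dX_i=\Big[J_iX_i+\Big(\frac{a_i}2X_i^1
+\sum_{\substack{\alpha\text{ leaves }i\\ s_\alpha=-1}}u_\alpha\Big)e_1\Big]dt
+\sum_{\alpha\text{ ends at }i}\zeta_\alpha e_\alpha\,dW,
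\end{equation}
where $e_1=(1,0,\dots,0)^\top$ and the data are those of the current phase.
The entries of $B,C,D$ lie in $\{0,1\}$. Each entry of $A$ is $0$, $\pm1$, or
one of the numbers $a_i/2$.

{\it Weights} for a network are positive, Lipschitz, $2$-periodic functions $p_i$,
with $p_i$ constant whenever $n_i>1$. The {\it imbalance} at cell $i$ is defined,
for almost all $t$, by
\begin{equation}\label{beta}
\beta_i=\frac{\dot p_i}{p_i}+a_i
+\sum_{\alpha:i\to j}s_\alpha\Big(\frac{p_j}{p_i}\Big)^{s_\alpha}.
\end{equation}

\begin{proposition}\label{prop:net}
Suppose that a network has weights $p_i$ and a cell $o$ such that
\begin{enumerate}[\rm(a)]
\item $\beta_i=0$ for $i\ne o$, while $-\delta\le\beta_o\le0$, with $\beta_o<0$ on $I_2$;
\item $o$ can be reached from every cell along arrows, using arrows of both phases;
\item some cell has a constant weight $p_*$ with $p_i(t)\le p_*$ for all $i$ and $t$.
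\end{enumerate}
Then the system \eqref{net} is $\delta$-slow.
\end{proposition}

\begin{proof}
Set $V(t)=\sum_ip_i(t)\|X_i(t)\|^2$. The matrices $J_i$ are skew-symmetric, the
vectors $e_\alpha$ at a cell are orthonormal, and
$\dot p_i|X_i|^2=\dot p_i(X_i^1)^2$. In It\^o's formula, a positive arrow
$i\to j$ therefore contributes $p_j(X_i^1)^2$, and a negative one contributes
$2p_iX_i^1u_\alpha+p_ju_\alpha^2$. Thus
\begin{equation}\label{energy}
\dot V=\sum_i\beta_ip_i\|X_i^1\|^2
+\sum_{\substack{\alpha:i\to j\\ s_\alpha=-1}}
p_j\Big\|u_\alpha+\frac{p_i}{p_j}X_i^1\Big\|^2 .
\end{equation}
By (a), $\dot V\ge-\delta V$ for every control. If $x$ is a unit vector in the
cell from (c), then $\|X(t)\|^2\ge V(t)/p_*\ge e^{-\delta t}$.

It remains to prove stabilizability. Use the feedback $u_\alpha=-(p_i/p_j)X_i^1$
for each negative arrow $\alpha:i\to j$, and set the other components of the
control to zero. Then $\dot V=\beta_op_o\|X_o^1\|^2\le0$. We claim that $V$ is
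constant on $[0,\infty)$ only if the initial state is zero.

Call a cell $i$ {\it quiet} if $X_i^1$ vanishes a.s.\ throughout one of the
phases. During that phase, the drift of $X_i$ is $J_iX_i$. An It\^o process that
vanishes on an interval has zero drift and zero diffusion there. The drift of
$X_i^1$ is $X_i^2$, that of $X_i^2$ is $X_i^3-X_i^1$, and so on. Hence the whole
vector $X_i$ vanishes during that phase, and in particular at arbitrarily late
times. At all times, the closed-loop drift of $X_i$ is a bounded linear function
of $X_i$ alone, and the It\^o correction is nonnegative. So
$\frac d{dt}\|X_i\|^2\ge-c\|X_i\|^2$ for some $c$, and it follows that
$X_i\equiv0$ on $[0,\infty)$.

The diffusion of a quiet cell $i$ is therefore zero. For each arrow
$\alpha:j\to i$, this gives $\zeta_\alpha=0$ during the phase of $\alpha$.
Since $\zeta_\alpha$ is a nonzero multiple of $X_j^1$, the cell $j$ is quiet too.
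If $V$ is constant, then $o$ is quiet by (a). By (b), every cell is quiet, which
proves the claim.

Write $V(t;x)$ to show the initial state. The quadratic forms
$x\mapsto V(0;x)-V(2l;x)$ are nonnegative and increase with $l$. By the claim,
their kernels have trivial intersection, so one of them is positive definite.
Thus $V(2l;x)\le\rho V(0;x)$ for all $x$, for some $l$ and some $\rho<1$.
Periodicity and the Markov property give $V(2lj;x)\le\rho^jV(0;x)$ for all
$j\ge1$. Since $V$ is nonincreasing and the weights are bounded away from zero,
the feedback is stabilizing.
\end{proof}

\section{A quantitative turnpike estimate}\label{Sec:Quant}

In this section we bound $\cT$ by a polynomial in the size of $P$, $\Pi$, and a
detectability constant. We compare feedback laws as in \cite[Section 6]{SYZ}.
To avoid exponential losses from Gronwall's inequality, we use a Lyapunov
function of Datko's type for the finite-horizon closed loop itself.

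\begin{proposition}\label{prop:quant}
Assume {\rm(A1)--(A3)}. Let $\Gamma\ge n+m$ bound, at all times, the norms of
the coefficients and of $R^{-1},\wh R^{-1},P,\Pi$. Suppose that every
homogeneous pair on every interval $[s,t]$ satisfies
\begin{equation}\label{Det}
\|Y(t)\|^2+\int_s^t\|Y\|^2\le\Gamma\Big[\|Y(s)\|^2+\int_s^t\ell(Y,w)\Big].
\end{equation}
Then $\cT\le\Gamma^c$, where $c$ is an absolute constant.
\end{proposition}

\begin{proof}
In this proof, $\lesssim$ denotes an inequality up to a factor $\Gamma^c$ with
$c$ absolute. By Lemma \ref{lem:SYZ}(ii), the gains and the closed-loop matrices,
with or without the subscript $T$, have norm $\lesssim1$.

{\it Step 1. The closed loop.} On $[0,T]$, consider
\begin{equation}\label{loop}
dY=(\cA_TY^\circ+\wh\cA_T\E Y+f)\,dt+(\cC_TY^\circ+\wh\cC_T\E Y+g)\,dW.
\end{equation}
Let $L$ and $\wh L$ satisfy $L(T)=\wh L(T)=I$ and
$$\dot L+L\cA_T+\cA_T^\top L+\cC_T^\top L\cC_T+I=0,\qquad
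\dot{\wh L}+\wh L\wh\cA_T+\wh\cA_T^\top\wh L+\wh\cC_T^\top L\wh\cC_T+I=0.$$
Put $V_s=\cQ[L(s),\wh L(s)]$. If $f=g=0$ and $Y(s)=\xi$, then $Y$ and
$w=\Theta_TY^\circ+\wh\Theta_T\E Y$ form a homogeneous pair. By It\^o's formula
and \eqref{square},
\begin{equation}\label{two}
V_s(\xi)=\|Y(T)\|^2+\int_s^T\|Y\|^2,\qquad
\int_s^T\ell(Y,w)=\cQ[P_T(s),\Pi_T(s)](\xi).
\end{equation}
So \eqref{Det} gives $V_s(\xi)\lesssim\|\xi\|^2$. Also
$\|Y(t)\|^2\ge e^{-\kappa(t-s)}\|\xi\|^2$ with $1\le\kappa\lesssim1$, whence
$V_s(\xi)\ge\|\xi\|^2/\kappa$. Testing with $\xi=x$ and
$\xi=x\operatorname{sgn}W(s)$ for $s>0$ shows that $|L|+|\wh L|\lesssim1$.
For general $f$ and $g$, It\^o's formula and Young's inequality now give
$$\frac d{dt}V_t(Y(t))\le-\tfrac12\|Y\|^2+\Gamma^c(\|f\|^2+\|g\|^2).$$
Hence, for some $\mu>0$ independent of $T$ with $1/\mu\lesssim1$,
\begin{equation}\label{ISS}
\|Y(t)\|^2\lesssim e^{-2\mu(t-s)}\|Y(s)\|^2
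+\int_s^te^{-2\mu(t-y)}\big(\|f(y)\|^2+\|g(y)\|^2\big)dy.
\end{equation}
The argument also applies to the periodic gains on any interval $[0,T]$, since
for them \eqref{square} gives $\int_s^T\ell\le\cQ[P(s),\Pi(s)](\xi)$.
Taking means, we see that the transition matrices of $\wh\cA_T$ and $\wh\cA$
from time $s$ to time $t$ have norm $\lesssim e^{-\mu(t-s)}$.

{\it Step 2. The feedback laws.} Apply \eqref{square}, with the periodic $P$ and
$\Pi$, to the pair in \eqref{two}. Together with \eqref{ISS}, this gives
$$0\le\cQ[(P-P_T)(s),(\Pi-\Pi_T)(s)](\xi)\le\cQ[P(T),\Pi(T)](Y(T))
\lesssim e^{-2\mu(T-s)}\|\xi\|^2.$$
With the same test vectors and the last two equations of \eqref{Ric}, we obtain
$$\big(|P-P_T|+|\Pi-\Pi_T|+|\Theta-\Theta_T|+|\wh\Theta-\wh\Theta_T|\big)(t)
\lesssim e^{-2\mu(T-t)}.$$
The periodic function $\eta$ is bounded, so variation of constants on
$[t,\infty)$ gives $|\eta|\lesssim1$. Subtracting the equations for $\eta$ and
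$\eta_T$, we find
$$\Big|\frac d{dt}(\eta-\eta_T)+\wh\cA_T^\top(\eta-\eta_T)\Big|
\lesssim e^{-2\mu(T-t)},\qquad (\eta-\eta_T)(T)=\eta(T).$$
Therefore $|\eta-\eta_T|+|\phi-\phi_T|\lesssim e^{-\mu(T-t)}$.

{\it Step 3. The optimal pair.} The process $X^*$ solves the periodic version of
\eqref{loop} with $f=\wh B\phi+b$ and $g=\wh D\phi+\sigma$. Since $\|X^*(t)\|$
is periodic, letting $t\to\infty$ in \eqref{ISS} shows that $\|X^*\|\lesssim1$.
The difference $Y=\bar X_T-X^*$ solves \eqref{loop} with
\begin{align*}
f&=(\cA_T-\cA)(X^*)^\circ+(\wh\cA_T-\wh\cA)\E X^*+\wh B(\phi_T-\phi),\\
g&=(\cC_T-\cC)(X^*)^\circ+(\wh\cC_T-\wh\cC)\E X^*+\wh D(\phi_T-\phi).
\end{align*}
By Step 2, $\|f\|+\|g\|\lesssim e^{-\mu(T-t)}$. For $|x|\le1$, \eqref{ISS} yields
$\|Y(t)\|^2\lesssim e^{-2\mu t}+e^{-2\mu(T-t)}$. The same bound follows for
$$\bar u_T-u^*=\Theta_TY^\circ+\wh\Theta_T\E Y+(\Theta_T-\Theta)(X^*)^\circ
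+(\wh\Theta_T-\wh\Theta)\E X^*+\phi_T-\phi,$$
and the proof is complete.
\end{proof}

Our first application concerns periodic systems without noise.

\begin{proposition}\label{prop:det}
Let $A_\varepsilon=A_0+\varepsilon A_1$ and $B_\varepsilon=B_0+\varepsilon B_1$,
where $A_0,A_1,B_0,B_1$ are bounded, measurable, and $\tau$-periodic. Suppose that
$[A_{1/M},0;B_{1/M},0]$ is stabilizable for every integer $M\ge2$. Then its
standard problem has $\cT\le M^c$, where $c$ depends only on the family.
\end{proposition}

\begin{proof}
Let $\Phi_\varepsilon$ be the transition matrix of $A_\varepsilon$. The matrices
$$F=\Phi_\varepsilon(\tau,0),\qquad
G=\int_0^\tau\Phi_\varepsilon(\tau,t)B_\varepsilon B_\varepsilon^\top
\Phi_\varepsilon(\tau,t)^\top dt$$
are real analytic in $\varepsilon\in\R$. For $0<\varepsilon\le1$, let
$\nu(\varepsilon)$ be the infimum of $|N|$ over all pairs $(N,Z)$ with
$$N\ge0,\qquad N=(F+GZ)^\top N(F+GZ)+I+Z^\top Z,$$
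and put $\nu(\varepsilon)=0$ if there is no such pair. Pairs exist for
$\varepsilon=1/M$. Indeed, the states reachable from $0$ at time $\tau$ form the
range of $G$, so a stabilizing feedback has a monodromy matrix of the form $F+GZ$.
The function $\nu$ is globally subanalytic, and such functions grow at most
polynomially \cite{vdD}. Hence $\nu(1/M)\le M^c$.

The control $u(t)=B_\varepsilon(t)^\top\Phi_\varepsilon(\tau,t)^\top Zx$ steers
$x$ to $(F+GZ)x$ in one period, at cost at most $c(|x|^2+|Zx|^2)$. Repeating this
forever costs at most $c\ip{Nx}{x}$. From any other initial time, first use the
zero control until the next multiple of $\tau$. Since $\ip{P_T(t)x}{x}$ is the
optimal cost on $[t,T]$, we get $|P|=|\Pi|\le c(1+\nu(1/M))$. Finally,
$\ell(Y,w)=\|Y\|^2+\|w\|^2$ and $\frac d{dt}\|Y\|^2\le c\,\ell(Y,w)$, so
\eqref{Det} holds uniformly in $M$. Apply Proposition \ref{prop:quant}.
\end{proof}

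\section{The problem with constant coefficients}\label{Sec:Const}

\begin{theorem}\label{thm:const}
There is an absolute constant $c$ such that, for all integers $n,M\ge2$,
$$M^{2^{\lfloor n/2\rfloor-1}}\le\cT_1(n,M)\le M^{2^{cn^2}}.$$
\end{theorem}

In this section, implied constants are absolute. A rational number is
{\it short} if its bit size is at most $n^{O(1)}\log M$. A quantity is
{\it moderate} if its norm is at most $M^{2^{O(n^2)}}$. A moderate number raised
to a power $n^{O(1)}$ is again moderate.

We use the following bound \cite[Theorem 2 and Remark 1]{BR}. If an integer
polynomial of degree $d\ge2$ in $\nu$ variables, with coefficients of bit size
at most $\beta$, has a real zero, then it has one of norm at most
$2^{\beta d^{O(\nu)}}$. Writing $Z\ge0$ as $Z=FF^\top$, clearing denominators,
and summing squares gives the form we need.

\begin{lemma}\label{lem:BR}
Consider $O(n^2)$ polynomial equations and $O(1)$ non-strict polynomial matrix
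inequalities of order at most $n$, in $O(n^2)$ unknowns, with bounded degrees
and short coefficients. If they have a real solution, they have a moderate one.
\end{lemma}

The next lemma makes exact detectability quantitative.

\begin{lemma}\label{lem:detect}
Let $A$, $C$, and $Q\ge0$ be constant matrices of order at most $n$ with short
entries, such that $[A,C\,|\,Q^{1/2}]$ is exactly detectable. There is a moderate
$\Gamma$ such that every square integrable solution of
$dY=(AY+f)dt+(CY+g)dW$ on $[s,t]$ satisfies
$$\|Y(t)\|^2+\int_s^t\|Y\|^2\le\Gamma\Big[\|Y(s)\|^2+\int_s^t\omega\Big],
\qquad \omega:=\E\ip{QY}{Y}+\|f\|^2+\|g\|^2.$$
\end{lemma}

\begin{proof}
Put $\cL(Z)=ZA+A^\top Z+C^\top ZC$, $G_h=\int_0^he^{y\cL}(Q)\,dy$, and $d=n^2$.
If $X(\cdot\,;x)$ is the unforced solution starting at $x$, then
$$\psi_x(y):=\ip{e^{y\cL}(Q)x}{x}=\E\ip{QX(y;x)}{X(y;x)}\ge0.$$

{\it Step 1. An algebraic certificate.} By analyticity, $\cN:=\ker G_1$ is the set
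of $x$ with $\psi_x\equiv0$. For such $x$, we have
$\E\ip{G_1X(y;x)}{X(y;x)}=\int_y^{y+1}\psi_x=0$. So $X(\cdot\,;x)$ stays in $\cN$,
and its drift and diffusion lie in $\cN$. Thus $A$ and $C$ preserve $\cN$.
By exact detectability, the second moments of the system restricted to $\cN$ tend
to zero. They solve a linear equation with constant coefficients, so they decay
exponentially, and the restricted system has a positive definite Lyapunov form.
Extend it to a matrix $N>0$ on the whole space. Then $\cL(N)$ is negative
definite on $\ker G_1$, so $\cL(N)<\kappa G_1$ for large $\kappa$.
By the Cayley--Hamilton theorem, $G_1$ is a linear combination of the $\cL^j(Q)$
with $j<d$. After scaling, we have a solution $(N,c_0,\dots,c_{d-1})$ of
\begin{equation}\label{cert}
N\ge I,\qquad \cL(N)+3I\le\sum_{j<d}c_j\cL^j(Q).
\end{equation}
The matrices $\cL^j(Q)$ have short entries. By Lemma \ref{lem:BR}, we may replace
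this solution by one with $|N|,|c_j|\le\Gamma_0$, where $\Gamma_0$ is moderate
and $\Gamma_0\ge1+2|A|+|C|^2+|Q|$.

{\it Step 2. Passing to a Gramian.} Set
$$\rho=\frac1{d\Gamma_0},\qquad h=\frac{\rho}{4d^28^d\,d!\,\Gamma_0^{d+1}},\qquad
\Gamma_1=(\Gamma_0^2+2)h^{-d-1}.$$
The number $\Gamma_1$ is moderate. We claim that
\begin{equation}\label{gram}
\cL(N)+2I\le\Gamma_1G_h.
\end{equation}
Let $|x|=1$. If $|\psi_x^{(j)}(0)|\le\rho$ for all $j<d$, then \eqref{cert} gives
$\ip{(\cL(N)+2I)x}{x}\le0$. Otherwise, the Taylor polynomial $\pi$ of order $d-1$
of $z\mapsto\psi_x(hz)$ has a coefficient of modulus at least $\rho h^{d-1}/d!$.
The Taylor remainder on $[0,1]$ is at most $3\Gamma_0^{d+1}h^d$. The shifted
Legendre polynomial of degree $j$ is bounded by $1$ on $[0,1]$, has squared
$L^2$-norm $1/(2j+1)$, and has coefficients of modulus at most $8^j$. Expanding
$\pi$ in this basis bounds its coefficients by $d^28^d\int_0^1|\pi|$.
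Since $\psi_x\ge0$, it follows that
$$\ip{G_hx}{x}=h\int_0^1\psi_x(hz)\,dz
\ge h^d\Big[\frac{\rho}{d^28^d\,d!}-3\Gamma_0^{d+1}h\Big]\ge h^{d+1}.$$
As $|\cL(N)|\le\Gamma_0^2$, this proves \eqref{gram}.

{\it Step 3. The forced equation.} Let $[y,y+h]\subset[s,t]$, and let $Y^0$ be the
unforced solution with $Y^0(y)=Y(y)$. Since $h\Gamma_0\le1$, Gronwall's inequality
gives $\|Y-Y^0\|^2\le c\int_y^{y+h}\omega$ on $[y,y+h]$. Hence
$$\E\ip{G_hY(y)}{Y(y)}=\int_y^{y+h}\E\ip{QY^0}{Y^0}\le c\int_y^{y+h}\omega.$$
Put $t'=\max\{s,t-h\}$. For $s<y<t'$, It\^o's formula, \eqref{gram}, and Young's
inequality give, with $\Gamma_2$ moderate,
$$\frac d{dy}\E\ip{NY}{Y}\le-\|Y(y)\|^2
+\Gamma_2\Big[\omega(y)+\int_y^{y+h}\omega\Big].$$
Integrating and using $N\ge I$, we obtain
$\|Y(t')\|^2+\int_s^{t'}\|Y\|^2\le\Gamma_0\|Y(s)\|^2+2\Gamma_2\int_s^t\omega$.
On $[t',t]$, Gronwall's inequality gives
$\|Y\|^2\le c\,[\|Y(t')\|^2+\int_{t'}^t\omega]$. The lemma follows.
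\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
{\it Upper bound.} We verify the hypotheses of Proposition \ref{prop:quant} with
a moderate $\Gamma$. By Cramer's rule, $R^{-1}$, $\wh R^{-1}$, and the matrices
built from them below have short entries. By uniqueness, $P$ and $\Pi$ are
invariant under time shifts, and so they are constant. Thus
$(P,\Pi,\Theta,\wh\Theta)$ is the only solution of the algebraic version of
\eqref{Ric} with $P,\Pi\ge0$. It is moderate by Lemma \ref{lem:BR}.

Let $(Y,w)$ be a homogeneous pair. Apply Lemma \ref{lem:detect} to $\E Y$, with
the matrices $(\wh A-\wh B\wh R^{-1}\wh S,\,0,\,\wh Q_0)$ and with
$f=\wh Bw_2$, $g=0$. In view of \eqref{ell}, this bounds
$|\E Y(t)|^2+\int_s^t(|\E Y|^2+|\E w|^2)$ by a moderate multiple of
$\|Y(s)\|^2+\int_s^t\ell$. Then apply the lemma to $Y^\circ$, with the matrices
$(A-BR^{-1}S,\,C-DR^{-1}S,\,Q_0)$ and with
$$f=Bw_1,\qquad g=Dw_1+\wh C\E Y+\wh D\E w.$$
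Adding the two estimates gives \eqref{Det}.

{\it Lower bound.} Let $l=\lfloor n/2\rfloor$. Take a cell $0$ of size $l$ and
cells $1,\dots,l$ of size $1$, with the same data in both phases. Draw positive
arrows $i\to i+1$ for $0\le i<l$, and negative arrows $i\to0$ for $1\le i\le l$.
Put $a_0=-1/M$, and $a_i=0$ otherwise. For the weights $p_0=1$ and
$p_i=M^{-2^{i-1}}$ $(i\ge1)$,
$$\beta_0=-\frac1M+p_1=0,\qquad
\beta_i=\frac{p_{i+1}}{p_i}-p_i=0\quad(1\le i<l),\qquad \beta_l=-p_l.$$
By Proposition \ref{prop:net} with $o=l$, this system of dimension $2l$ is
$p_l$-slow. Lemma \ref{lem:slow} gives $\cT\ge M^{2^{l-1}}$.
\end{proof}

\section{The turnpike time for periodic coefficients}\label{Sec:Main}

We now come to the main result.

\begin{theorem}\label{thm:main}
Let $k\ge1$ and $M\ge2$ be integers. There is a $2$-periodic system $[A,C;B,D]$
with $n=m=6\cdot2^k-4$, constant on $[0,1)$ and on $[1,2)$, such that
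\begin{enumerate}[\rm(i)]
\item the entries of $A$ lie in $\{0,\pm\frac1{2M},\pm\frac12,\pm1\}$, and those
of $B,C,D$ lie in $\{0,1\}$;
\item the system is $\delta$-slow for some $\delta\le1/\exp_k(M)$.
\end{enumerate}
Its standard problem satisfies {\rm(A1)--(A3)}, and for some unit initial state,
$$\E|\bar X_T(t)-X^*(t)|^2\ge\exp\Big(-\frac t{\exp_k(M)}\Big),
\qquad 0\le t\le T<\infty.$$
In particular, \eqref{TP} forces $\lambda\le1/\exp_k(M)$, and
$\cT_2(6\cdot2^k-4,M)\ge\exp_k(M)$.
\end{theorem}

Here is the idea. A cell with a positive arrow to weight $\kappa$ and a negative
arrow to weight $1/\kappa$ is balanced when its own weight $g$ solves
$\dot g+\kappa(1-g^2)=0$. Backward in time, this equation brings $g$ within
$e^{-\kappa}$ of $1$ during one phase. The other phase moves $g$ away from $1$
again, and stores a small positive remainder $\delta\le e^{-\kappa}$ in a second
weight $h$. The remainder is then converted into a weight ratio $1/\delta$.
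A mirror copy produces exactly the ratio $\delta$, so the step can be repeated
with $\kappa$ replaced by $1/\delta$. We first construct $g$ and $h$.

\begin{lemma}\label{lem:gh}
For each $\kappa\ge1$, there are $\delta\in(0,e^{-\kappa}]$ and Lipschitz,
$2$-periodic functions $g,h$ with values in $[e^{-2},1]$ such that
\begin{alignat}{3}
&\dot g+\kappa(1-g^2)=0,\qquad&&\dot h+\kappa(1-h^2)+g-h=0\qquad&&\text{on }I_1,
\label{ph1}\\
&\dot g=g,&&h=1-\delta&&\text{on }I_2.\label{ph2}
\end{alignat}
\end{lemma}

\begin{proof}
In the reversed time $y=1-t\in[0,1]$, equations \eqref{ph1} become
$$\tilde g'=\kappa(1-\tilde g^2),\qquad
\tilde h'=\kappa(1-\tilde h^2)+\tilde g-\tilde h.$$
This vector field does not point outward on any side of the square
$[e^{-2},1]^2$, so the square is invariant. Rewrite the equations as
\begin{equation}\label{gap}
\begin{aligned}
(1-\tilde g)'&=-\kappa(1+\tilde g)(1-\tilde g),\\
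(1-\tilde h)'&=-[\kappa(1+\tilde h)+1](1-\tilde h)+(1-\tilde g).
\end{aligned}
\end{equation}
For solutions in the square, the first line gives $1-\tilde g\le e^{-\kappa y}$.
The second then gives $(1-\tilde h)'\le-(\kappa+1)(1-\tilde h)+e^{-\kappa y}$.
The function $e^{-\kappa y}$ satisfies this relation with equality, so
$1-\tilde h\le e^{-\kappa y}$ as well.

Since $\tilde g(1)\ge1-e^{-1}\ge e^{-1}$, the continuous map
$(\tilde g(0),\tilde h(0))\mapsto(e^{-1}\tilde g(1),\tilde h(1))$ sends the square
into itself. By Brouwer's theorem, it has a fixed point. For the corresponding
solution, $\tilde g(0)\le e^{-1}<1$. By \eqref{gap}, $1-\tilde g>0$ throughout, and
hence $\delta:=1-\tilde h(1)$ is positive. Also $\delta\le e^{-\kappa}$.
Put $(g,h)(t)=(\tilde g,\tilde h)(1-t)$ on $[0,1]$, and
$(g,h)(t)=(e^{t-1}\tilde g(0),\,1-\delta)$ on $[1,2]$. The fixed point property
makes the values match at $t=1$, and at $t=0$ and $t=2$. Extend periodically.
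\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it Step 1. The network.} Let $v$ range over the words of length at most $k$ in
the letters $+$ and $-$. The {\it level} of $v$ is $k$ minus its length.
The {\it sign} $s\in\{1,-1\}$ of $v$ is given by its last letter, and the empty
word $\varnothing$ has sign $1$. For $v\ne\varnothing$, let $v'$ be $v$ with its
last letter removed.

Each word $v$ has a cell $\sZ_v$ of size $2$. Each word of level at least $1$ also
has cells $\sG_v$ and $\sH_v$ of size $1$. The total size is
$2(2^{k+1}-1)+2(2^k-1)=6\cdot2^k-4$. The table lists all arrows, labeled by their
signs, and all nonzero numbers $a_i$. In it, $s$ is the sign of $v$.
$$\renewcommand{\arraystretch}{1.5}
\begin{array}{c|l|l|l}
\text{phase}&\text{words }v&\text{arrows}&\text{numbers }a_i\\ \hline
I_1&\text{level}\ge1&\sG_v\xrightarrow{+}\sZ_{v+},\quad
   \sG_v\xrightarrow{-}\sZ_{v-}&\\
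I_1&\text{level}\ge1&\sH_v\xrightarrow{+}\sZ_{v+},\quad
   \sH_v\xrightarrow{-}\sZ_{v-},\quad \sH_v\xrightarrow{s}\sG_v&a_{\sH_v}=-s\\ \hline
I_2&v\ne\varnothing&\sZ_v\xrightarrow{s}\sZ_{v'}&\\
I_2&\text{level}\ge1&\sZ_v\xrightarrow{s}\sH_v&a_{\sZ_v}=a_{\sG_v}=-s\\
I_2&\text{level }0&&a_{\sZ_v}=-s/M
\end{array}$$
In each phase, at most two arrows end at a cell $\sZ_v$, and at most one ends at
any other cell. So this is a network, and its system \eqref{net} satisfies (i).

{\it Step 2. The weights.} Put $M_0=M$. For $j=1,\dots,k$, let
$(g_j,h_j,\delta_j)$ be given by Lemma \ref{lem:gh} with $\kappa=M_{j-1}$, and put
$M_j=1/\delta_j$. Then $M_j\ge e^{M_{j-1}}$, so
\begin{equation}\label{tower}
0<\delta_k\le1/\exp_k(M).
\end{equation}
Set $w_\varnothing=1$, and $w_v=M_j^{\,s}\,w_{v'}$ for $v\ne\varnothing$ of
level $j$ and sign $s$. For $v$ of level $j$ and sign $s$, define
$$p_{\sZ_v}=w_v\qquad\text{and, if }j\ge1,\qquad
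p_{\sG_v}=w_v\,g_j^{\,s},\qquad p_{\sH_v}=w_v\,h_j^{\,s}.$$

{\it Step 3. The imbalances.} Let $v$ have level $j\ge1$ and sign $s$. Abbreviate
$g=g_j$, $h=h_j$, and $\kappa=M_{j-1}$, so that $w_{v\pm}=\kappa^{\pm1}w_v$.
We use the identity $z^{-s}-z^s=s(1-z^2)/z$. On $I_1$, \eqref{beta} and \eqref{ph1}
give
\begin{align*}
\beta_{\sG_v}&=s\frac{\dot g}g+\kappa g^{-s}-\kappa g^s
 =\frac sg\big[\dot g+\kappa(1-g^2)\big]=0,\\
\beta_{\sH_v}&=s\frac{\dot h}h-s+\kappa h^{-s}-\kappa h^s+s\frac gh
 =\frac sh\big[\dot h+\kappa(1-h^2)+g-h\big]=0.
\end{align*}
No arrow leaves a cell of type $\sZ$ in this phase, so all such cells, including
those of level $0$, have zero imbalance on $I_1$.

On $I_2$, \eqref{ph2} gives $\beta_{\sG_v}=s\dot g/g-s=0$ and $\beta_{\sH_v}=0$.
The arrow $\sZ_v\to\sH_v$ contributes $s(h^s)^s=s(1-\delta_j)$ to $\beta_{\sZ_v}$.
If $v\ne\varnothing$, the arrow $\sZ_v\to\sZ_{v'}$ contributes
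$s(M_j^{-s})^s=s\delta_j$. Hence, on $I_2$,
$$\beta_{\sZ_v}=-s+s(1-\delta_j)+s\delta_j=0\quad(v\ne\varnothing),\qquad
\beta_{\sZ_\varnothing}=-1+(1-\delta_k)=-\delta_k.$$
For $v$ of level $0$, we have $\beta_{\sZ_v}=-s/M+s/M_0=0$ on $I_2$.

{\it Step 4. Conclusion.} Step 3 verifies condition (a) of Proposition
\ref{prop:net} with $o=\sZ_\varnothing$ and $\delta=\delta_k$. Condition (b) holds
because $\sG_v$ and $\sH_v$ have arrows to $\sZ_{v+}$, and $\sZ_v$ has an arrow to
$\sZ_{v'}$. For (c), the largest of the numbers $w_v$ is
$p_*=M_0M_1\cdots M_{k-1}$, the weight of $\sZ_{+\cdots+}$. If $v$ has sign $1$,
the weights of $\sG_v$ and $\sH_v$ are at most $w_v$. If $v$ has sign $-1$ and
level $j\ge1$, they are at most $e^2w_v=e^2w_{v'}/M_j\le w_{v'}$, since
$M_j\ge e^2$. So (c) holds, and the system is $\delta_k$-slow. The theorem follows
from \eqref{tower} and Lemma \ref{lem:slow}.
\end{proof}

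\begin{remark}
In these examples $X^*=0$, so $\|\bar X_T(t)-X^*(t)\|$ is also the
$L^2$-Wasserstein distance between the two laws. The lower bound thus applies to
the distributional estimate in \cite[Corollary 6.3]{SYZ}. By \eqref{far}, it also
applies to the Riccati estimates in \cite[Proposition 4.3 and Theorem 4.5]{SYZ},
where both $K$ and $1/\lambda$ must be at least $\exp_k(M)$.
\end{remark}

Neither the control in the diffusion nor the jumps of the coefficients are needed.

\begin{corollary}\label{cor:variants}
Let $[A,C;B,D]$ be the system constructed for Theorem \ref{thm:main}. The standard
problems of the following two systems satisfy {\rm(A1)--(A3)} and have
$\cT\ge\exp_k(M)$.
\begin{enumerate}[\rm(i)]
\item The system with state $(X,U)\in\R^{2n}$ and no control in the diffusion given by
$$dX=(AX+BU)\,dt+(CX+DU)\,dW,\qquad dU=u\,dt.$$
\item The system $[\chi^2A,\chi C;\chi^2B,\chi D]$, which has $C^\infty$
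coefficients. Here $\chi$ is any smooth $1$-periodic function that is positive off
the integers, vanishes to infinite order at them, and has $\int_0^1\chi^2=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The process $U$ is a control for the original system, so the lower bound on
$\|X(t)\|$ is inherited. Stabilizability follows by the usual integrator
backstepping argument, which we include. A feedback $\Theta$ stabilizes
$[A,C;B,D]$ exactly when the monodromy operator of the second-moment equation has
spectral radius less than $1$. This operator is continuous under bounded a.e.\
convergence of $\Theta$, so by mollifying we may choose a smooth periodic
stabilizer. Put $\cA=A+B\Theta$ and $\cC=C+D\Theta$. By
\cite[Proposition 3.3]{SY2}, the equation
$\dot L+L\cA+\cA^\top L+\cC^\top L\cC+I=0$ has a periodic, uniformly positive
definite solution. Set $Z=U-\Theta X$ and $u=\dot\Theta X+\Theta(AX+BU)-\gamma Z$.
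Then
$$dX=(\cA X+BZ)\,dt+(\cC X+DZ)\,dW,\qquad
dZ=-\gamma Z\,dt-\Theta(\cC X+DZ)\,dW.$$
For $0<\varepsilon\le1$, with $c$ independent of $\varepsilon$ and $\gamma$,
$$\frac d{dt}\E\big[\ip{LX}{X}+\varepsilon|Z|^2\big]
\le\big(c\varepsilon-\tfrac12\big)\|X\|^2+(c-2\gamma\varepsilon)\|Z\|^2.$$
Choosing $\varepsilon$ small and then $\gamma$ large gives exponential decay.
So the system is $\delta_k$-slow, and Lemma \ref{lem:slow} applies.

(ii) The time change $\vartheta(t)=\int_0^t\chi^2$ fixes the integers and preserves
the phases. Let $\Theta$ stabilize the original system, with second-moment matrix
$\Sigma$. The feedback $\Theta\circ\vartheta$ gives the new system the second-moment
matrix $\Sigma\circ\vartheta$, so it is stabilizing. With the weights
$p_i\circ\vartheta$ and imbalances $\beta_i\circ\vartheta$, identity \eqref{energy}
holds with its right side multiplied by $\chi^2$. Hence
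$\|X(t)\|^2\ge e^{-\delta_k\vartheta(t)}\ge e^{-\delta_k(t+1)}$ for every control,
from the same initial state. As in Lemma \ref{lem:slow}, (A1)--(A3) hold and
\eqref{TP} forces $\lambda\le\delta_k$.
\end{proof}

\begin{remark}
We have not proved an upper bound for $\cT_2(n,M)$ beyond its finiteness.
In particular, we do not know whether the tower height $\log_2n-O(1)$ is optimal.
For constant coefficients, the gap between $n/2$ and $cn^2$ in the top exponent
also remains.
\end{remark}

\end{document}
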